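# Every Undirected NeSt Model Contains a Network Spectrally Close to Its Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neighborhood Structure Configuration (NeSt) model is the uniform distribution on all networks that share the depth-$d$ Color Refinement colors of a given network. We study how much spectral structure these exact constraints force. For every simple undirected network of maximum degree $\Delta$, every initial coloring and every depth, we prove that the model contains a simple graph whose adjacency matrix is within $O(\sqrt\Delta)$ of the model's mean in operator norm. The constant is absolute, and no assumption is made on the degrees or on the number or sizes of the color classes. The order $\sqrt\Delta$ cannot be improved in general. For the ordinary configuration model, the mean can be replaced by any fractional graph with the prescribed degrees. At maximum depth we obtain a sharp one-sided bound: some member has no eigenvalue above the spectral radius of the neighborhood trees, apart from those of the quotient. These are existence results and do not describe typical samples.

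## 1 Introduction

A null model should retain chosen features of a network and as little else as possible. With hard constraints it is unclear how far this can be achieved. A model may fix, for every node, the exact number of neighbors of each of many colors, and forbid multiple edges. Conceivably, every graph that meets these constraints has communities or outlying eigenvalues that the expected adjacency matrix does not show.

The NeSt model of Stamm, Scholkemper, Strohmaier and Schaub [1] makes this question concrete. It fixes the neighborhood tree of each node up to depth $d$. Its authors show that at maximum depth it preserves several spectral centralities, and they propose it as a null model for further spectral properties. We ask what it forces on the rest of the spectrum. For undirected networks, we show that it forces nothing beyond the mean, up to an error of order $\sqrt\Delta$.

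#### Contributions

Let $G$ be a simple undirected graph, and let $\bar A$ be the mean adjacency matrix of its NeSt model at any depth. Our main result, Theorem 4.1, gives for each $\theta>0$ a member $H$ of the model with

$$|f^\top(A_H-\bar A)f|\le 4000\sum_v\Big(\theta+\frac{\deg v}{\theta}\Big)f_v^2\qquad\text{for all }f .$$

Taking $\theta=\sqrt\Delta$ gives $\|A_H-\bar A\|=O(\sqrt\Delta)$. Other choices give bounds that are insensitive to hubs.

On the way we show that any fractional graph with integer degrees of even sum can be rounded to a simple graph with exactly these degrees and the same kind of error (Theorem 3.2). At maximum depth, we show that the model contains a simple graph that is one-sided Ramanujan relative to the quotient (Theorem 4.4).

#### Spectra of constrained networks

**Random graphs.** Concentration at scale $\sqrt\Delta$ is known for independent edges after regularization [2], for random regular graphs [3, 4, 5], and for large random lifts of a fixed graph [6]. NeSt models can combine arbitrary degrees with many small classes. Their typical samples can then be at distance $\Delta$ from the mean (Section 5).

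**Spectral rounding.** The Kadison–Singer theorem [7] and its refinement [8] round fractional graphs with error $O(\sqrt\Delta)$, but they do not preserve degrees. The extension in [9] requires a strongly Rayleigh distribution, which prescribed degrees do not in general provide. Degree-preserving sparsifiers [10, 11] are weighted graphs. To our knowledge, no bound of order $\sqrt\Delta$ was known for simple graphs with arbitrary prescribed degrees, even with one color.

**Ramanujan graphs.** Interlacing families give one-sided Ramanujan 2-lifts [12] and coverings [13]. They also give bipartite regular and certain biregular Ramanujan multigraphs [14, 15]. Recent work on signings gives polynomial-time algorithms [16, 17] and uses determinant weights [16, 18]. Theorem 4.4 treats simple graphs with an arbitrary equitable partition.

#### Outline

After fixing notation, we state a rounding lemma and apply it to a single configuration model. We then treat NeSt at every depth and at maximum depth, and discuss limitations. The rounding lemma is proved in the appendix.

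## 2 Preliminaries and Notation

**Graphs.** Graphs are simple and undirected, with node set $V=\{1,\dots,n\}$. We write $A_G$ for the adjacency matrix, $D$ for the diagonal matrix of degrees, and $\Delta$ for the maximum degree. The standard basis vectors are $e_v$. A set $I\subseteq V$ has indicator vector $1_I$ and coordinate projection $\Pi_I$.

**Matrices.** We write $|f|$ for the Euclidean norm, $\|X\|$ for the operator norm, and $\preceq$ for the semidefinite order. The Schatten norm $\|Y\|_4=(\operatorname{tr}[(Y^\top Y)^2])^{1/4}$ satisfies $\|YX\|_4\le\|Y\|_4\|X\|$. For $\theta>0$ put

$$\Theta=\theta\,\mathrm{Id}+D/\theta,\qquad \|X\|_\theta=\|\Theta^{-1/2}X\Theta^{-1/2}\|.$$

For symmetric $X$, the bound $\|X\|_\theta\le C$ means that $|f^\top Xf|\le Cf^\top\Theta f$ for all $f$. We will use

$$\Theta\succeq\theta\,\mathrm{Id},\qquad \Theta\succeq D/\theta,\qquad \Theta_{vv}\ge2\sqrt{\deg v}.\tag{1}$$

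We need the following result.

**Theorem 2.1** ([7, Theorem 1.4]). *Let $z_1,\dots,z_m$ be independent, finitely supported random vectors with $\sum_k\mathbb E\,z_kz_k^\top\preceq\mu\,\mathrm{Id}$ and $\mathbb E|z_k|^2\le\varepsilon$ for all $k$. Then some outcome satisfies $\|\sum_kz_kz_k^\top\|\le(\sqrt\mu+\sqrt\varepsilon)^2$.*

The original statement assumes that the sum of expectations equals the identity. The form above follows by scaling and adding short deterministic vectors.

### 2.1 Color refinement and the NeSt model

Starting from colors $c^{(0)}$, Color Refinement defines $c^{(t+1)}(v)$ as the pair consisting of $c^{(t)}(v)$ and the multiset of $c^{(t)}$-colors of the neighbors of $v$. For $d\ge1$, the set $\mathcal N_G^d(c^{(0)})$ contains the graphs on $V$ in which every node has the same depth-$d$ color as in $G$. NeSt is the uniform distribution on this set, and $\bar A$ is its mean adjacency matrix.

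Let $C_1,\dots,C_q$ be the classes of $c^{(d-1)}$ in $G$, or the stable classes if $d=\infty$. By induction on the rounds, a graph belongs to $\mathcal N_G^d(c^{(0)})$ exactly when every node has as many neighbors in each $C_j$ as it has in $G$.

The model is therefore a product of independent *pieces*, as in [1]. There is a configuration model inside each $C_i$. For $i<j$ there is a bipartite configuration model with *rows* $C_i$ and *columns* $C_j$. Permuting rows or columns of equal degree within one piece preserves the distribution. This gives the following property.

> **(S)** In a bipartite piece, $\bar A_{uv}$ depends only on the degrees of the row $u$ and the column $v$ in that piece.

## 3 Spectral rounding

Our basic tool rounds coefficients one at a time. It allows linear constraints at every step, and it accepts summands of any rank.

**Lemma 3.1.** *Let $X_k=U_kY_k$, $k\in[m]$, be real symmetric matrices with $\|\sum_kU_kU_k^\top\|\le\sigma^2$ and $\|Y_k\|_4\le\tau$, where $\sigma,\tau>0$. There is a family of* good *pairs $(S,x)$, with $S\subseteq[m]$ and $x\in[-1,1]^m$, such that:*

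1. *The pair $([m],0)$ is good.*
2. *If $(S,x)$ is good, then $\|\sum_kx_kX_k\|\le60\sigma\tau$, and $(S',x)$ is good for all $S'\subseteq S$.*
3. *Suppose $(S,x)$ is good, $S\ne\emptyset$, and $L\subseteq\mathbb R^S$ is a subspace of dimension at least $|S|/2$. Then there is a good pair $(S,x')$ with $x'-x\in L$ and $|x'_k|=1$ for some $k\in S$.*

*In particular, there are signs $x_k=\pm1$ with $\|\sum_kx_kX_k\|\le60\sigma\tau$.*

The proof is in the appendix. The last sentence follows by repeatedly taking $L=\mathbb R^S$ and removing a finished coordinate from $S$.

We also use a *weighted form*. If instead $\sum_kU_kU_k^\top\preceq\sigma^2D$, the lemma holds with $\|\cdot\|_\theta$ in the conclusions. Indeed, by (1), the factors $\Theta^{-1/2}U_k$ and $Y_k\Theta^{-1/2}$ satisfy the hypotheses with $\sigma\sqrt\theta$ and $\tau/\sqrt\theta$.

### 3.1 Rounding with exact degrees

**Theorem 3.2.** *Let $P$ be a symmetric matrix with zero diagonal and entries in $[0,1]$. Suppose its row sums are integers with even total, and let $D$ be their diagonal matrix. For every $\theta>0$ there is a simple graph $H$ with exactly these degrees and*

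$$\|A_H-P\|_\theta\le200 .$$

*If the support of $P$ is bipartite, $H$ can be chosen inside that support.*

For example, let $G$ be bipartite and $\Delta$-regular, and let $1\le k\le\Delta$. Taking $\theta=\sqrt k$ gives a spanning subgraph $H$ that is exactly $k$-regular and satisfies $\|A_H-\frac k\Delta A_G\|\le400\sqrt k$.

The proof combines Lemma 3.1 with three classical devices: rounding one binary digit at a time [19], counting constraints against fractional variables [20], and repairing odd cycles in pairs [21].

*Proof.* Consider the polytope of all such matrices with the given row sums and with support inside that of $P$. At a vertex of this polytope, the non-integral edges have linearly independent incidence vectors, and no node meets exactly one of them. They therefore form disjoint odd cycles and have value $1/2$. Hence dyadic points are dense in the polytope. We start from a dyadic point $X$ with $\|X-P\|_\theta\le1$.

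Suppose all entries of $X$ are multiples of $2^{-j}$, where $j\ge1$. We make them multiples of $2^{1-j}$ without changing row sums. Let $O$ be the graph of pairs $uv$ for which $2^jX_{uv}$ is odd. Each degree $\deg_O v$ is even and at most $2^j\deg v$. For an edge $uv$ of $O$, factor

$$e_ue_v^\top+e_ve_u^\top=(e_u,e_v)(e_v,e_u)^\top .$$

The weighted form of Lemma 3.1 applies with $\sigma=2^{j/2}$ and $\tau=2^{1/4}$. Write $A(x)$ for the symmetric matrix with edge weights $x$.

*Most edges.* Start from the good pair $(E(O),0)$. Until $S$ is empty, apply the first rule that is available.

- Remove from $S$ an edge with $|x_e|=1$.
- If a node meets between one and three edges of $S$, orient them away from it and remove them from $S$.
- Otherwise $S$ meets at most $|S|/2$ nodes. Apply part 3 of the lemma to the space of vectors on $S$ that sum to zero at every node.

At the end, $x$ sums to zero at every node and $\|A(x)\|_\theta\le72\cdot2^{j/2}$. The *fractional* edges, those with $|x_e|<1$, are oriented with out-degree at most three.

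*The remaining edges.* Keep the node sums zero and move only fractional coordinates, within $[-1,1]$, until the incidence vectors of the fractional edges are independent. Call the result $x'$. With $\lambda=2^{j/2}\theta$, we have

$$|f^\top A(x'-x)f|\le2\sum_{u\to v}\big(\lambda f_u^2+f_v^2/\lambda\big)\le6\cdot2^{j/2}f^\top\Theta f .$$

No node meets exactly one fractional edge of $x'$, because its other edges would sum to an odd integer. So the fractional edges form node-disjoint odd cycles. Two consecutive values on such a cycle sum to an even integer in $(-2,2)$, hence to zero. As the cycle is odd, all its values are zero.

The number $|E(O)|$ is even, since $2^j\sum_{u<v}X_{uv}$ is even. The number of edges with $x'_e=\pm1$ is even, since $\sum_ex'_e=0$. Thus the number of odd cycles is even.

*Odd cycles.* Replace $X$ by $X+2^{-j}A(x')$. All entries stay in $[0,1]$, and those off the cycles are multiples of $2^{1-j}$. Pair the cycles. For each pair choose a node $u$ on one cycle and a node $v$ on the other. Change $X_{uv}$ by $\pm2^{1-j}$, with a sign that keeps it in $[0,1]$. Compensate around each cycle by alternating changes of size $2^{-j}$, starting and ending at the chosen node with the opposite sign.

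This repair preserves row sums. Its absolute row sums are at most $4\cdot2^{-j}$, and it touches only nodes with $\Theta_{vv}\ge2$. If the support is bipartite, there are no odd cycles and the support never grows.

The total change at digit $j$ has $\theta$-norm at most $2^{-j}(78\cdot2^{j/2}+2)\le80\cdot2^{-j/2}$. Finally, $1+80\sum_{j\ge1}2^{-j/2}<200$. ∎

## 4 The spectrum at depth $d$

### 4.1 Every depth admits a network close to the mean

**Theorem 4.1.** *For every simple undirected graph $G$, initial coloring $c^{(0)}$, depth $d\in\{1,2,\dots,\infty\}$ and $\theta>0$, there is $H\in\mathcal N_G^d(c^{(0)})$ with*

$$\|A_H-\bar A\|_\theta\le4000 .$$

Different values of $\theta$ give the following statements. The graph $H$ may differ between them.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $G$ have minimum degree $\delta$ and average degree $\bar k>0$, and put $C=8000$.*

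1. *Some member has $\|A_H-\bar A\|\le C\sqrt\Delta$. Hence $|\lambda_i(A_H)-\lambda_i(\bar A)|\le C\sqrt\Delta$ for every $i$, where $\lambda_i$ is the $i$-th largest eigenvalue.*
2. *If $\delta\ge1$, some member has $\|D^{-1/2}(A_H-\bar A)D^{-1/2}\|\le C/\sqrt\delta$.*
3. *In some member, every partition $\mathcal S$ of the nodes has small modularity relative to the model:*

$$\frac1{n\bar k}\sum_{S\in\mathcal S}1_S^\top(A_H-\bar A)1_S\le \frac{C}{\sqrt{\bar k}}.$$

*Proof.* Take $\theta=\sqrt\Delta$, $\sqrt\delta$ and $\sqrt{\bar k}$, respectively. The eigenvalue bound is Weyl's inequality. ∎

The order in part 1 is optimal whenever some node $v$ of degree $\Delta$ has $\bar A_{uv}\le1/2$ for all $u$. In that case row $v$ of $A_H-\bar A$ has norm at least $\sqrt\Delta/2$ for every member $H$.

Applying Theorem 3.2 to each piece does not suffice. A node may lie in $\Delta$ pieces, and their errors may add up to order $\Delta$. We must round all bipartite pieces together.

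**The block view of a piece.** On each side of a bipartite piece, group the nodes of positive degree by their degree in that piece. Split each group into *blocks* whose sizes are distinct powers of two. We call these the *original* blocks, since they will later be halved. A block $I$ has size $k_I$, common degree $\alpha_I$, and *mass* $m_I=k_I\alpha_I$. Put $p_I=1_I/k_I$.

There is at most one original block of each degree and size on each side. So each side has at most $\sum_{s\ge0}M/2^s=2M$ original blocks of mass at most $M$. Moreover, summing over the blocks of all bipartite pieces, at any stage of the halving,

$$\sum_Im_Ip_Ip_I^\top\preceq\sum_I\alpha_I\Pi_I\preceq D.\tag{2}$$

A *table* assigns to each row block $I$ and column block $J$ of the same piece a number $t_{IJ}$ with

$$0\le t_{IJ}\le k_Ik_J,\qquad\sum_Jt_{IJ}=m_I,\qquad\sum_It_{IJ}=m_J.$$

It represents the matrix $\sum t_{IJ}(p_Ip_J^\top+p_Jp_I^\top)$. By (S), the bipartite part of $\bar A$ is represented by a table on the original blocks.

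We first make this table integral. We then halve the blocks while keeping it integral, in the spirit of Baranyai's method [22]. An integral table on singletons is a simple realization of every bipartite piece.

The first step rounds along cycles, which may be long. The next lemma supplies weights that make long cycles affordable.

**Lemma 4.3.** *Let $O$ be a simple graph on $\{1,\dots,r\}$ with even degrees. Its edges can be partitioned into cycles $\Gamma$, with weights $w_{\Gamma,i}>0$ for $i\in\Gamma$, so that*

$$\sum_{i\in\Gamma}w_{\Gamma,i}^{-2}\le14\quad\text{for each }\Gamma,\qquad\sum_{\Gamma\ni i}w_{\Gamma,i}\le\tfrac12\deg_Oi+\tfrac32i\quad\text{for each }i.$$

*Proof.* We remove cycles one at a time. Call $i$ *heavy* if its current degree exceeds $3i^{1/3}$, and *light* otherwise. We claim that, while edges remain, some cycle has at most ten heavy vertices.

Suppose not. Then the light vertices span a forest, and there is a heavy vertex. Let $h$ be the heavy vertex of largest index. A *leg* leaves a heavy vertex along a chosen edge. It continues through light vertices, always taking the smallest neighbor other than the previous vertex, until it reaches a heavy vertex. Legs exist because degrees are even, and they are finite because the light vertices span a forest.

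Let $n_s$ count the non-backtracking walks from $h$ that consist of $s$ legs. For $s\le5$ these walks have distinct endpoints. Otherwise the union of two of them would contain a cycle with at most ten heavy vertices. A heavy endpoint $i$ allows at least $2i^{1/3}$ further legs. Hence

$$n_1>h^{1/3},\qquad n_{s+1}\ge\sum_{i=1}^{n_s}2i^{1/3}\ge n_s^{4/3}\quad(s\le4).$$

This gives $n_5>h^{256/243}\ge h$. There are at most $h$ heavy vertices, so the claim follows.

Remove such a cycle. Give weight $1$ to its heavy vertices and weight $i^{2/3}$ to each light vertex $i$. Then $\sum_{i\in\Gamma}w_{\Gamma,i}^{-2}\le10+\sum_{i\ge1}i^{-4/3}\le14$. A vertex $i$ lies on $\frac12\deg_Oi$ cycles in total, and on at most $\frac32i^{1/3}$ cycles once it is light. This gives the second bound. ∎

*Proof of Theorem 4.1.* **Step 1: pieces inside a class.** These pieces have disjoint node sets, and their degrees are at most those in $G$. Apply Theorem 3.2 to the restriction of $\bar A$ to each of them. The combined error is block diagonal and has $\theta$-norm at most $200$.

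**Step 2: an integral table.** The table of $\bar A$ is the average of the integral tables $t_{IJ}=1_I^\top A_H1_J$ of the members $H$. Approximating the averaging weights by dyadic numbers gives a dyadic table, at a cost of at most $1$ in $\theta$-norm.

Suppose all entries are multiples of $2^{-j}$, where $j\ge1$. In each piece, join $I$ and $J$ if $2^jt_{IJ}$ is odd. The resulting graph on blocks is bipartite. The degree of $I$ in it is even and at most $2^jm_I$.

Number the blocks of the piece by nondecreasing mass, so that $I$ has index at most $4m_I$. Lemma 4.3 gives a cycle decomposition with

$$\sum_{\Gamma\ni I}w_{\Gamma,I}\le(2^{j-1}+6)m_I\le4\cdot2^jm_I .$$

For a cycle $\Gamma$, let $S_\Gamma$ be its adjacency matrix with alternating edge signs. Let $Z_\Gamma$ have the columns $p_I$, $I\in\Gamma$, and let $W_\Gamma$ be the diagonal matrix of its weights. Set

$$X_\Gamma=Z_\Gamma S_\Gamma Z_\Gamma^\top=U_\Gamma Y_\Gamma,\qquad U_\Gamma=Z_\Gamma W_\Gamma^{1/2},\qquad Y_\Gamma=W_\Gamma^{-1/2}S_\Gamma Z_\Gamma^\top .$$

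The columns of $Z_\Gamma$ are orthogonal and have length at most one, and $\|S_\Gamma\|\le2$. So $\|Y_\Gamma\|_4\le2\cdot14^{1/4}<4$. By (2), the sum of $U_\Gamma U_\Gamma^\top$ over the cycles of all pieces is at most $4\cdot2^jD$. The weighted form of Lemma 3.1 gives signs with

$$\Big\|\sum_\Gamma x_\Gamma X_\Gamma\Big\|_\theta\le480\cdot2^{j/2}.$$

Add $2^{-j}x_\Gamma S_\Gamma$ to the table for each $\Gamma$. Margins and capacity bounds are preserved, and all entries become multiples of $2^{1-j}$. The total error of this step is at most $1+480\sum_{j\ge1}2^{-j/2}<1200$.

**Step 3: halving the blocks.** Let $k$ run down through the powers of two, from the largest block size to $2$. For each $k$, first halve all row blocks of size $k$ in all pieces. Then halve all column blocks of size $k$. In either round, every block on the opposite side is original or has size at least $k/2$. We describe a row round. Column rounds are symmetric.

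Split $I$ into halves $I',I''$, to be chosen below. Setting $t_{I'J}=t_{I''J}=t_{IJ}/2$ does not change the represented matrix. Since $m_I$ is even, the blocks $J$ with odd $t_{IJ}$ can be paired.

For a pair $J,J'$, add $\pm\frac12$ at $(I',J)$ and $(I'',J')$, and add $\mp\frac12$ at $(I',J')$ and $(I'',J)$. Every choice of signs gives a valid integral table, because the capacities $\frac k2k_J$ are integers. The pair changes the matrix by $\pm(u_Iv^\top+vu_I^\top)$, where

$$u_I=(1_{I'}-1_{I''})/k,\qquad v=p_J-p_{J'} .$$

A tilde will denote multiplication by $\Theta^{-1/2}$. We factor

$$\tilde u_I\tilde v^\top+\tilde v\tilde u_I^\top=\big(|\tilde v|\tilde u_I,\ |\tilde u_I|\tilde v\big)\big(\tilde v/|\tilde v|,\ \tilde u_I/|\tilde u_I|\big)^\top .$$

As $\tilde u_I\perp\tilde v$, Lemma 3.1 applies with $\tau=2^{1/4}$ and any $\sigma$ such that

$$\sigma^2\ge\Big\|\sum|\tilde u_I|^2\tilde v\tilde v^\top\Big\|+\Big\|\sum|\tilde v|^2\tilde u_I\tilde u_I^\top\Big\|.\tag{3}$$

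Both sums run over all pairs of this round.

For the first sum, note that $|\tilde u_I|^2\le1/(k\theta)$ and $vv^\top\preceq2p_Jp_J^\top+2p_{J'}p_{J'}^\top$. Each $J$ occurs in at most $m_J$ pairs. By (1) and (2), the first norm is at most $2/k$, whichever halves are chosen.

For the second sum, put $\nu_I=\theta+\alpha_I/\theta$. This is a lower bound for $\Theta$ on $I$, and $\nu_I\ge\max\{\theta,2\sqrt{\alpha_I}\}$. The second sum is at most $\sum_I\beta_I\tilde u_I\tilde u_I^\top$, where

$$\beta_I=\sum_{J:\ t_{IJ}\text{ odd}}\frac1{k_J\nu_J}.$$

The number $\beta_I$ does not depend on the choice of halves. It has at most $m_I=k\alpha_I$ terms, so $\beta_I\le k\alpha_I/\theta$.

We need a second bound on $\beta_I$. Blocks $J$ of size at least $k/2$ contribute at most $2\alpha_I/\theta$. The other blocks are original. The $i$-th lightest of them has mass at least $i/2$, so it contributes at most $1/(2\sqrt{m_J})\le1/\sqrt{2i}$. Therefore $\beta_I\le2\alpha_I/\theta+\sqrt{2k\alpha_I}$, and

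$$\beta_I|\tilde u_I|^2\le\frac{\beta_I}{k\nu_I}\le\frac2k+\frac1{\sqrt{2k}}.$$

Now choose the halves of the blocks independently and uniformly. Then $\mathbb E\,u_Iu_I^\top\preceq\Pi_I/(k(k-1))$. By the first bound on $\beta_I$, (1) and (2),

$$\sum_I\beta_I\,\mathbb E\,\tilde u_I\tilde u_I^\top\preceq\frac{\Theta^{-1/2}D\Theta^{-1/2}}{(k-1)\theta}\preceq\frac2k\,\mathrm{Id}.$$

Theorem 2.1 provides halves for which the second norm in (3) is at most $8/k+\sqrt{2/k}$. Fix these halves. Since $k\ge2$, we may take $\sigma=3k^{-1/4}$. Lemma 3.1 then gives signs for which the error of this round is at most $216k^{-1/4}$.

All rounds together contribute at most $2\cdot216\sum_{\ell\ge1}2^{-\ell/4}<2300$. At the end, all blocks are singletons and all table entries are $0$ or $1$. Together with Step 1, they define a simple graph with the prescribed degrees in every piece. Its total error is below $200+1200+2300<4000$. ∎

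### 4.2 Maximum depth admits the Ramanujan bound

At depth $\infty$ the partition is equitable: every node of $C_i$ has the same number $b_{ij}$ of neighbors in $C_j$. All members act on class-constant vectors through the quotient matrix $(b_{ij})$. This is why they share centralities [1]. The remaining eigenvalues, which we call *transverse*, belong to the invariant subspace

$$\mathcal W=\Big\{f:\ \sum_{v\in C_i}f_v=0\text{ for all }i\Big\}.$$

Let $T_i$ be the neighborhood tree of color $i$. Its root has color $i$, and each node of color $j$ has exactly $b_{jl}$ neighbors of color $l$. Fix reals $\eta_1,\dots,\eta_q$. For a colored graph or tree $H$, let $B_H$ be its adjacency operator with $\eta_j$ added on the diagonal at nodes of color $j$. Put $\rho=\max_i\sup\operatorname{spec}B_{T_i}$.

**Theorem 4.4.** *For every simple undirected graph $G$, initial coloring $c^{(0)}$ and choice of $\eta$, some $H\in\mathcal N_G^\infty(c^{(0)})$ has all transverse eigenvalues of $B_H$ at most $\rho$.*

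With $\eta=0$ this is the one-sided Ramanujan bound. For example, whenever $2\le k<n$ and $nk$ is even, some simple $k$-regular graph on $n$ nodes has $\lambda_2\le2\sqrt{k-1}$. For $\eta=0$, fixed $(b_{ij})$ and growing classes, the bound is asymptotically optimal by Greenberg's form of the Alon–Boppana theorem (see [13, Section 2.1]).

With $\eta_i=-\sum_jb_{ij}$, the operator $B_H$ is minus the Laplacian. The theorem then gives a member in which consensus dynamics removes differences within classes at a rate at least the bottom of the trees' Laplacian spectrum.

**The resolvent of the tree.** Fix $x>\rho$. Let $y_i>0$ be the diagonal entry of the resolvent $(x-B_{T_i})^{-1}$ at the root. Put $r_i=2y_i$ and $\kappa_{ij}=\sqrt{1+r_ir_j}-1$. Then

$$(x-\eta_i)r_i=2+\sum_jb_{ij}\kappa_{ij}.\tag{4}$$

This is Aomoto's equation (see [23, Theorem 1.4]). To verify it, take a tree edge with colors $i,j$, and let $z$ be the resolvent entry on that edge. The inverse of the corresponding $2\times2$ resolvent block is a Schur complement. Its off-diagonal entry is $-1$, since no other path joins the endpoints. Thus $z=y_iy_j-z^2>0$, which gives $2z=\kappa_{ij}$. The diagonal entry of the identity $(x-B)(x-B)^{-1}=\mathrm{Id}$ now yields (4).

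The proof maximizes a penalized determinant, an approach related to [16, 18].

*Proof of Theorem 4.4.* Assume $\mathcal W\ne0$ and fix $x>\rho$. For each pair $\pi=\{a,c\}$ of distinct nodes in a class $C_i$, put $u_\pi=e_a-e_c$ and $r_\pi=r_i$. For weights $t_\pi\ge0$ define

$$L_t=\sum_\pi t_\pi u_\pi u_\pi^\top,\qquad M=(x\,\mathrm{Id}+L_t-B_H)|_{\mathcal W}.$$

Maximize $\log\det M-\sum_\pi r_\pi t_\pi$ over members $H$ and weights $t$ with $M\succ0$. Large weights are feasible, since the $u_\pi$ span $\mathcal W$. The objective tends to $-\infty$ as $t$ grows or $M$ becomes singular, so the maximum is attained. At a maximizer put $K=M^{-1}$. Optimality in $t$ gives

$$u_\pi^\top Ku_\pi\le r_\pi,\qquad\text{with equality if }t_\pi>0.\tag{5}$$

Fix distinct $a,c\in C_i$ and put $u=e_a-e_c$. In each set $C_j\setminus\{a,c\}$, as many nodes are adjacent to $a$ but not $c$ as to $c$ but not $a$. Pair them as $(a',c')$, and put $v=e_{a'}-e_{c'}$ for each pair. There are at most $b_{ij}$ pairs in $C_j$, and

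$$B_Hu=(\eta_i-\epsilon)u+\sum v,\tag{6}$$

where $\epsilon=1$ if $ac$ is an edge and $\epsilon=0$ otherwise.

Replacing the edges $aa',cc'$ by $ac',ca'$ gives another member of the model. It changes $M$ to $M'=M+uv^\top+vu^\top$, and

$$\frac{\det M'}{\det M}=(1+u^\top Kv)^2-(u^\top Ku)(v^\top Kv).$$

The perturbation has at most one negative eigenvalue, so a positive ratio implies $M'\succ0$. By maximality the ratio is at most one. With (5), this gives $u^\top Kv\le\kappa_{ij}$.

Now suppose $t_\pi>0$ for $\pi=\{a,c\}$. From (4), (5) and (6),

$$2=u^\top KMu\ge(x-\eta_i)r_i+u^\top KL_tu-\sum_jb_{ij}\kappa_{ij}=2+u^\top KL_tu.$$

Multiplying by $t_\pi$ and summing gives $\operatorname{tr}(L_tKL_t)\le0$. Since $K\succ0$, we get $L_t=0$. Hence $B_H\prec x\,\mathrm{Id}$ on $\mathcal W$. The model has finitely many members, so letting $x$ decrease to $\rho$ completes the proof. ∎

## 5 Discussion

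**Typical samples.** Theorem 4.1 does not hold with high probability for a uniform sample. Take many disjoint pairs of cliques $K_{\Delta+1}$, and let corresponding nodes of each pair form an initial color class. The model replaces each pair by an independent random 2-lift of $K_{\Delta+1}$. As the number of pairs grows, some pair is unchanged with probability tending to one. The vector $f$ that equals $1$ on one of its cliques and $-1$ on the other has $A_Hf=\Delta f$ and $\bar Af=0$.

**The other end of the spectrum.** Theorem 4.4 cannot be made two-sided in general. Color each rung of a prism with $k\ge8$ rungs separately, and take $\eta=0$. Then $\rho=2\sqrt2$. On $\mathcal W$, every member acts as a signed $k$-cycle minus the identity. It therefore has an eigenvalue at most $-1-2\cos(\pi/k)<-\rho$.

**Limitations.** The constants in Theorems 3.2 and 4.1 are not optimized, so these theorems improve on trivial bounds only for large degrees. We claim no running time for finding the graphs, and we do not treat directed networks.

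## 6 Conclusion

Every undirected NeSt model contains a simple graph that meets all neighborhood constraints exactly and agrees with the mean up to $O(\sqrt\Delta)$ in operator norm. An eigenvalue deviation of larger order is therefore never forced by neighborhood structure, at any depth. At maximum depth, the only eigenvalues above the spectral radius of the neighborhood trees that the model forces are those of the quotient.

## 7 Appendix

### 7.1 Proof of Lemma 3.1

The proof uses a resolvent barrier [24], a variance shift modeled on Lehner's formula [25], and a second-order dimension count as in deterministic discrepancy walks [11]. Related potentials occur in recent work on matrix discrepancy and algorithmic Kadison–Singer (see [16, 26]), and we claim no novelty for this style of argument. For rank-one matrices, the signing conclusion is known with a better constant [8].

**Setup.** By scaling, assume $\tau=1$. Replace $X_k,U_k,Y_k$ by $X_k\oplus(-X_k)$, $U_k\oplus U_k$, $Y_k\oplus(-Y_k)$. It now suffices to bound the largest eigenvalue. The matrix $E_k=Y_k^\top Y_k$ satisfies $\operatorname{tr}E_k^2\le2$.

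Since $X_k=Y_k^\top U_k^\top$, the range of $X_k$ lies in that of $E_k$. Write $E_k^+$ for the pseudoinverse. Take an orthonormal eigenbasis $z_{ki}$ of $(E_k^+)^{1/2}X_k(E_k^+)^{1/2}$, with eigenvalues $a_{ki}$, and put $g_{ki}=E_k^{1/2}z_{ki}$. Then

$$\sum_ig_{ki}g_{ki}^\top=E_k,\qquad\sum_ia_{ki}g_{ki}g_{ki}^\top=X_k,\qquad\sum_ia_{ki}^2g_{ki}g_{ki}^\top=X_kE_k^+X_k\preceq U_kU_k^\top .$$

The last inequality holds because $Y_kE_k^+Y_k^\top$ is a projection.

For $x\in[-1,1]$ and $w\ge0$ define

$$h(x,w)=(9-x^2)\sqrt w,\qquad f_a(x,w)=\min\{ax+64a^2h(x,w),\ |a|\}.$$

Note that $f_a(x,w)\ge ax=f_a(x,0)$. With $\lambda=60\sigma$, put

$$M=\lambda\,\mathrm{Id}-\sum_{k,i}f_{a_{ki}}(x_k,w_k)\,g_{ki}g_{ki}^\top,\qquad K=M^{-1},\qquad\phi_k=\operatorname{tr}(E_kKE_kK).$$

Call $(S,x)$ *good* if there is $w\ge0$, vanishing outside $S$, such that $M\succ0$ and $\phi_k<w_k$ for all $k\in S$. Both $\operatorname{tr}K$ and the $\phi_k$ are nonincreasing in $M$ for the semidefinite order.

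**Part 1.** Take $x=0$ and $w_k=9/\lambda^2$. Then

$$M\succeq(\lambda-1728\sigma^2/\lambda)\,\mathrm{Id}\succeq\tfrac\lambda2\,\mathrm{Id}.$$

Hence $\phi_k\le8/\lambda^2<w_k$.

**Part 2.** We have $\lambda\,\mathrm{Id}-\sum_kx_kX_k\succeq M\succ0$. Setting some $w_k$ to zero can only increase $M$, so the remaining conditions continue to hold.

**Part 3.** Let $(S,x^0)$ be good. Minimize

$$\Psi(x,w)=\operatorname{tr}K+\sum_{k\in S}\Big(\frac1{w_k-\phi_k}+\sqrt{w_k}-x_k^2\Big)$$

over $x\in(x^0+L)\cap[-1,1]^m$ and all $w$ witnessing that $(S,x)$ is good. On a sublevel set, $w$ is bounded, while the smallest eigenvalue of $M$ and the numbers $w_k-\phi_k$ are bounded away from zero. So the minimum is attained.

Suppose that a minimizer has $|x_k|<1$ for all $k\in S$. We derive a contradiction.

Replace each $f_{a_{ki}}$, $k\in S$, by a branch of its minimum that is active at this point. This can only decrease $M$, and it changes nothing at the point itself. The resulting smooth function, still denoted by $\Psi$, therefore has a local minimum there. Dots will denote derivatives along a line with direction $(\xi,\zeta)\in\mathbb R^S\times\mathbb R^S$.

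**Claim.** *Each chosen branch satisfies $-\ddot f\ge16\sqrt w\,\dot f^{\,2}$.*

*Proof.* This is trivial for the constant branch. For the other branch, drop the indices and put $t=\zeta/w$. Since $|x|\le1$,

$$-\ddot h=\sqrt w\,\Big(2\xi^2+2x\xi t+\frac{9-x^2}4t^2\Big)\ge\sqrt w\,(\xi^2+t^2),\qquad|\dot h|\le h\Big(\frac{|\xi|}4+\frac{|t|}2\Big).$$

The branch is active, so $64a^2h\le2|a|$. Hence $|\dot f|\le|a|(\frac32|\xi|+|t|)$, and so $\dot f^{\,2}\le4a^2(\xi^2+t^2)$. On the other hand, $-\ddot f\ge64a^2\sqrt w\,(\xi^2+t^2)$. ∎

Let $\mathcal V$ be the space of directions with $\xi\in L$ and $\dot\phi_k=\zeta_k$ for all $k\in S$. These are $|S|$ linear conditions on $L\times\mathbb R^S$, so

$$\dim\mathcal V\ge\dim L\ge|S|/2 .$$

Write $Z=-\dot M$ and $\omega_k=(w_k-\phi_k)^{-2}$, and put

$$R=K^2+2\sum_{k\in S}\omega_kKE_kKE_kK\succ0.$$

Differentiation gives $\dot K=KZK$ and $\ddot K=K(2ZKZ-\ddot M)K$, as well as

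$$\ddot\phi_k=2\operatorname{tr}(E_kKE_k\ddot K)+2\operatorname{tr}(E_k\dot KE_k\dot K).$$

For symmetric matrices $Q$ and $N$ we have $\operatorname{tr}(QNQN)\le\operatorname{tr}(Q^2N^2)$. With $Q=K^{1/2}E_kK^{1/2}$ and $N=K^{1/2}ZK^{1/2}$, this gives

$$\operatorname{tr}(E_k\dot KE_k\dot K)\le\operatorname{tr}(KE_kKE_kK\,ZKZ).$$

On $\mathcal V$, the second derivative of $1/(w_k-\phi_k)$ is $\omega_k\ddot\phi_k$. Combining these formulas, we obtain

$$0\le\ddot\Psi\le3\chi-\gamma\qquad\text{on }\mathcal V,\tag{7}$$

where $\chi$ and $\gamma$ are the following quadratic forms on $\mathbb R^S\times\mathbb R^S$:

$$\chi=\operatorname{tr}(RZKZ),\qquad\gamma=\sum_{k\in S}\Big(2\xi_k^2+\frac{\zeta_k^2}{4w_k^{3/2}}-\sum_i\ddot f_{ki}\,g_{ki}^\top Rg_{ki}\Big).$$

The form $\chi$ is positive semidefinite. By the claim, $\gamma$ is positive definite. It is block diagonal, with one block for each pair $(\xi_k,\zeta_k)$.

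Consider a direction supported on a single block $k$. Let $G_k$ have the columns $g_{ki}$, and put $F=\operatorname{diag}(\dot f_{ki})$, so that $Z=G_kFG_k^\top$. The squared Frobenius norm of $G_k^\top KG_k$ equals $\phi_k<w_k$. Hence $ZKZ\preceq\sqrt{w_k}\,G_kF^2G_k^\top$. By the claim,

$$\chi\le\sqrt{w_k}\sum_i\dot f_{ki}^{\,2}\,g_{ki}^\top Rg_{ki}\le\gamma/16 .$$

Choose a $\gamma$-orthonormal basis with two vectors in each block. In this basis the trace of $\chi$ is at most $2|S|/16=|S|/8$. But (7) gives $\chi\ge\gamma/3$ on $\mathcal V$. Since $\chi$ is positive semidefinite, the same trace is at least $\frac13\dim\mathcal V\ge|S|/6$, a contradiction.

Thus the minimizer has $|x_k|=1$ for some $k\in S$, and it is the required good pair. ∎
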